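\documentclass[DIV=14]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ul}{u_\ell}
\newcommand{\eps}{\varepsilon}
\newcommand{\el}{\varepsilon_\ell}
\newcommand{\Qp}{Q_{\mathrm p}}
\newcommand{\Rp}{R_{\mathrm p}}
\newcommand{\smin}{\sigma_{\min}}

\title{Mixed-precision preconditioners for CholeskyQR\\ beyond the low unit roundoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CholeskyQR orthogonalizes a tall $m\times n$ matrix cheaply, but an
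ill-conditioned input must be preconditioned first. For working and low unit
roundoffs $u\le\ul$, Liu and Fasi proved that one mixed-precision step reduces
the condition number by a factor of order $\sqrt{\ul}$, or of order $\ul$ under
an assumption on a computed LU factorization. We show that $\ul$ is the limit
for preconditioners built from the rounded input alone. We then give three
deterministic algorithms that pass this limit, provided the dimensions are
moderate relative to the precisions.

The first attains a factor of order $u$ on numerically full-rank matrices, with
backward error of order $u$. For $m\gg n^2\log(1/u)$ it has the same leading
cost as the cheapest step of Liu and Fasi. Its output is in a blockwise factored
form, to which CholeskyQR applies at the usual leading cost. The second returns
an explicit matrix of condition number at most $1.12$ for every nonzero input.
It uses one working-precision solve and more low-precision work, and its
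backward error is of order $u+\ul^2$. The third completes the second to a
column-permuted QR factorization with errors of order $u+\ul^2$, using $2mn^2$
working-precision flops to leading order. Its worst-case backward error constant
is quasi-polynomial in $n$.
\end{abstract}

\section{Preconditioning CholeskyQR in two precisions}
\label{sec:intro}

Given $X\in\R^{m\times n}$ with $m\ge n$, we want factors $Q\in\R^{m\times n}$
and $R\in\R^{n\times n}$ such that $X=QR$ and $Q\trans Q=I_n$. Block Krylov
methods and eigensolvers need such factorizations repeatedly, with $m\gg n$.
Householder QR produces an explicit $Q$ stably in about $4mn^2$ flops.
CholeskyQR takes half as many: it obtains $R$ as the Cholesky factor of
$X\trans X$ and solves $QR=X$. With unit roundoff $u$, however, even two passes
are reliable only for $\kappa_2(X)$ up to about $u^{-1/2}$~\cite{ynyf15}.

A preconditioning step replaces $X$ by a better conditioned matrix $\Qp$ and
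returns an $n\times n$ matrix $\Rp$ with $X\approx\Qp\Rp$. The relative backward
error in this relation should be of order $u$. Here and below, ``of order''
ignores logarithmic and dimension-dependent factors; the theorems state them.
Preconditioners have been obtained from a shifted Cholesky
factorization~\cite{fkny20}, an LU factorization~\cite{too20}, and a Householder
QR factorization in a lower precision $\ul\ge u$~\cite{kms23}.

Liu and Fasi~\cite{lifa26} quantified the effect of one mixed-precision step.
Their mpSCQR forms $X\trans X$ in precision $\ul$, adds $sI_n$, and uses the
Cholesky factor in a working-precision solve. It costs $mn^2$ flops in each
precision. If $6n^2u\kappa_2(X)<1$ and
\begin{equation}\label{eq:lf-shift}
11\bigl((m+3)n\ul+n(n+3)u\bigr)\norm{X}_2^2\le s\le\norm{X}_2^2/100,
\end{equation}
then~\cite[Thm.~1]{lifa26}
\begin{equation}\label{eq:lf-bound}
\kappa_2(\Qp)\le1.4\sqrt{\frac{1+1.1s\kappa_2(X)^2/\norm{X}_2^2}{1+0.9s/\norm{X}_2^2}}.
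\end{equation}
The smallest admissible shift gives a reduction factor of order $\sqrt{\ul}$.
Their mpLUCQR starts from a low-precision LU factorization with growth factor
$\rho$ and satisfies~\cite[Thm.~2]{lifa26}
\begin{equation}\label{eq:lf-lu}
\kappa_2(\Qp)\le1.12\bigl(1+(n\rho+\sqrt n)\ul\kappa_2(X)\bigr).
\end{equation}
This bound assumes, among other things, that $L$ is well conditioned and that
$\norm{Xx}_2/\norm{LUx}_2$ varies over $x\ne0$ by no more than the factor in
parentheses. They ask for a weaker assumption, or for a modified algorithm with
a stronger guarantee. Both methods have to be iterated when $\kappa_2(X)$
approaches $u^{-1}$, and each iteration needs a new working-precision solve.

Other analyses of shifted CholeskyQR reduce the dimension-dependent factor in
the shift, but keep it proportional to the unit roundoff~\cite{fgq24,gufa24}.
Stochastic rounding makes a low-precision Gram matrix more accurate, with high
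probability, for regularized problems with bounded rows~\cite{mhc26}. A factor
of order $u$ is attained by modified Gram--Schmidt (MGS), at $2mn^2$
working-precision flops~\cite{bjor67}. Randomized CholeskyQR (RCQR) with a
sparse sketch attains it with about $mn^2$ flops, but may fail with small
probability~\cite{bala22,hsby25,cqrrpt}. The analysis of low-precision sketching
in~\cite{gci26} requires $\ul\kappa_2(X)\lesssim1$.

Our aim is to get the full reduction deterministically from the equivalent of a
single working-precision solve. Theorem~\ref{thm:block} proves a bound of the
form~\eqref{eq:lf-bound} with a shift of order $u^2$ instead of $\ul$. It holds
for numerically full-rank $X$, keeps $\Qp$ in factored form, and has the leading
cost of mpSCQR when $X$ is tall enough. Theorem~\ref{thm:piv} removes
$\kappa_2(X)$ and all assumptions on LU factors from~\eqref{eq:lf-lu}, with an
explicit $\Qp$ and a backward error of order $u+\ul^2$. This is of order $u$
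when $\ul$ is about $\sqrt u$; for binary32 and binary64, $\ul^2=32u$. In that
setting Theorem~\ref{thm:qr} gives a complete factorization in $2mn^2$
working-precision flops, against $3mn^2$ with RCQR. Section~\ref{sec:alg} states
these results and their restrictions on the dimensions, and
Section~\ref{sec:cost} compares costs. The proofs are in the appendices.

\section{Three mixed-precision algorithms}
\label{sec:alg}

\subsection{The rounding-error model}

We use the standard model of floating-point arithmetic without underflow or
overflow. The input is stored in working precision, and conversion from low to
working precision is exact. Matrices named in an algorithm denote computed
quantities. Sums over rows or row blocks are evaluated pairwise. Put
\begin{equation*}
\lambda=\lceil\log_2m\rceil+3,\qquad
\eps=c_0(n\lambda+n^{3/2})u,\qquad
\el=c_0n\lambda\ul+1000\eps.
\end{equation*}
Let $(v,\eta)$ be $(u,\eps)$ or $(\ul,\el)$. The absolute constant $c_0\ge1$ is
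chosen so that the following standard bounds hold, with the conversion of the
operands included. Bound (F4) needs $\lambda v\le0.01$, and the others need
$\eta\le10^{-3}$ for the precision concerned.
\begin{enumerate}
\item[(F1)] Householder QR in precision $v$ of a matrix $A$ with $n$ columns and
at most $2m$ rows returns an upper triangular $S$ with $A+E=ZS$,
$Z\trans Z=I_n$, and $\norm{E}_F\le\eta\norm{A}_F$. A column of $Z$ formed from
the reflectors has error at most $\eta$~\cite[sect.~19.3]{high02}.
\item[(F2)] If $T$ is triangular of order at most $n$, solving $YT=A$ or $TY=A$
in precision $u$ leaves a residual of Frobenius norm at most
$\eps\norm{Y}_2\norm{T}_F$~\cite[Thm.~8.5]{high02}.
\item[(F3)] A product $AB$ with inner dimension at most $n$ has Frobenius error
at most $\el\norm{A}_F\norm{B}_F$ in precision $\ul$, and at most
$\eps\min\{\norm{A}_2\norm{B}_F,\norm{A}_F\norm{B}_2\}$ in precision
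$u$~\cite[sect.~3.5]{high02}.
\item[(F4)] If $A$ has at most $m$ rows, forming $A\trans A$ in precision $v$
gives a Frobenius error of at most
$1.02\lambda v\norm{A}_F^2$~\cite[sect.~3.1]{high02}.
\item[(F5)] If $G\in\R^{n\times n}$ is symmetric with spectrum in $[1/2,3]$, its
Cholesky factorization in precision $u$ succeeds, and the factor satisfies
$\norm{C\trans C-G}_2\le\sqrt n\,\eps$~\cite[sect.~10.1]{high02}.
\end{enumerate}
In the Householder analysis of~\cite{high02}, the number of rows enters only
through inner products. Pairwise summation therefore replaces it by $O(\lambda)$
in (F1). The notation $O(\cdot)$ hides absolute constants only, and $c_1$
denotes a sufficiently small absolute constant.

\subsection{The limit of rounding first}

Once their parameters are fixed, the preconditioners of~\cite{kms23,lifa26}
compute $\Rp$ from $X_\ell$, the input rounded to low precision. No method of
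this kind can improve on the order of~\eqref{eq:lf-lu}.

\begin{proposition}[Lower bound on the reduction factor]\label{prop:limit}
Let $m\ge n\ge2$, and consider binary arithmetic with rounding to nearest and
$u\le\ul/4$. Let a nonsingular $\Rp$ be given as any function of $X_\ell$. For
every power of two $\sigma\le1$, there is a working-precision matrix $X$ with
$1\le\sigma\kappa_2(X)\le4$ and $\kappa_2(X\Rp^{-1})\ge\ul\kappa_2(X)/8$.
\end{proposition}

\begin{proof}
Appending zero rows changes no condition number, so we may take $m=n$. Let
$X_t=\left[\begin{smallmatrix}1&1+t\\0&\sigma\end{smallmatrix}\right]\oplus I_{n-2}$
and $h=\ul/2$. For $t\in\{0,h\}$ we have
$\sigma\kappa_2(X_t)=\norm{X_t}_2^2\in[1,4]$. Both matrices round to $X_0$, so
they receive the same $\Rp$. Since
$X_hX_0^{-1}=\left[\begin{smallmatrix}1&h/\sigma\\0&1\end{smallmatrix}\right]\oplus I_{n-2}$,
\[
\kappa_2(X_h\Rp^{-1})\,\kappa_2(X_0\Rp^{-1})\ge\kappa_2(X_hX_0^{-1})\ge(h/\sigma)^2.
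\]
One of the two factors is therefore at least $h/\sigma\ge\ul\kappa_2(X_t)/8$.
\end{proof}

The algorithms below escape this bound by letting the result of the
working-precision solve influence $\Rp$.

\subsection{Mixed-precision blockwise CholeskyQR (mpBCQR)}

Algorithm~\ref{alg:block} performs the two large operations of mpSCQR in the
opposite order, one row block at a time. Each block is first preconditioned by
the triangular factor of the rows already seen. Only then is its Gram matrix
formed in low precision, so the error is small relative to the current factor in
every direction. A block that is still large after the solve is \emph{rejected}
and treated in working precision.

The sweep over row blocks and the factored output are modelled on sequential
tall-skinny QR~\cite{dghl12}. To bound the number of rejections and the
accumulated error, we use a determinant potential familiar from online row
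sampling~\cite{cmp20}.

\begin{algorithm}[t]
\caption{Mixed-precision blockwise CholeskyQR (mpBCQR)}\label{alg:block}
\KwIn{$X$, split into $N\le m$ row blocks $X_k$ of at most $\lceil m/N\rceil$ rows; $\delta>0$.}
\KwOut{$\Rp$; pairs $(Y_k,T_k)$ whose exact products $Y_kT_k$ are the row blocks of $\Qp$.}
Set $R_0\gets\delta I_n$.\;
\For{$k=1,\dots,N$}{
  Solve $Y_kR_{k-1}=X_k$ and compute $\norm{Y_k}_F^2$ in precision $u$.\;
  \eIf{the computed value is at most $1$}{
    Form $G\gets Y_k\trans Y_k$ in precision $\ul$.\;
    Factor $S\trans S=I_n+G$ by Cholesky and set $R_k\gets SR_{k-1}$ in precision $u$.\;
  }{
    Compute the Householder factor $R_k$ of
    $\left[\begin{smallmatrix}R_{k-1}\\X_k\end{smallmatrix}\right]$ in precision $u$.\;
    Overwrite $Y_k$ by solving $Y_kR_k=X_k$ in precision $u$.\;
  }
  Let $U_k$ be the triangular factor used in the last solve.\;
}
Set $\Rp\gets R_N$ and solve $T_k\Rp=U_k$ for every $k$ in precision $u$.\;
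\end{algorithm}

\begin{theorem}[Condition number reduction of mpBCQR]\label{thm:block}
Let $s=\delta^2$ and $\Lambda=\log_2(1+\norm{X}_F^2/s)$, and suppose that
\begin{gather}
(1000N\eps)^2\norm{X}_F^2\le s\le\norm{X}_F^2/n,\label{eq:b-shift}\\
n\lambda\Lambda\ul\le1/100,\label{eq:b-dim}\\
100\sqrt{n\Lambda}\,\eps\norm{X}_F\le\smin(X).\label{eq:b-rank}
\end{gather}
Then mpBCQR runs to completion, and
\begin{align}
\kappa_2(\Qp)&\le1.1\sqrt{1+s\kappa_2(X)^2/\norm{X}_2^2},\label{eq:b-cond}\\
\norm{X-\Qp\Rp}_F&\le3.1\sqrt{n\Lambda}\,\eps\norm{X}_F.\label{eq:b-res}
\end{align}
For the smallest shift in~\eqref{eq:b-shift}, this gives
$\kappa_2(\Qp)\le1.1\bigl(1+1000N\sqrt n\,\eps\kappa_2(X)\bigr)$. The algorithm
needs at most $mn^2$ flops in each precision, plus
$O(mn+Nn^3+mn^3\Lambda/N)$ further flops.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

The low precision appears only in the hypothesis~\eqref{eq:b-dim}, and the
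reduction factor is of order $u$. The further flops are of lower order when
$n\Lambda\ll N\ll m/n$. Since $1\le\Lambda\le2\log_2(1/u)$, such an $N$ exists
when $m\gg n^2\log(1/u)$.

Multiplying out the blocks $Y_kT_k$ would take another $mn^2$ flops, but
CholeskyQR does not need this. It can be run in precision $u$ as
\begin{equation}\label{eq:fact-cqr}
G=\sum_kT_k\trans(Y_k\trans Y_k)T_k,\qquad C\trans C=G,\qquad
Q_k=Y_k(T_kC^{-1}),\qquad R=C\Rp,
\end{equation}
where the $Q_k$ are the row blocks of an explicit $Q$. All the $T_k$ are upper
triangular, so the cost is the usual $2mn^2$ flops, plus $O(mn+Nn^3)$.

\begin{corollary}[CholeskyQR on the factored form]\label{cor:block}
In addition to the hypotheses of Theorem~\ref{thm:block}, let
$2\delta\le\smin(X)$ and $n\Lambda\eps\le c_1$. Then~\eqref{eq:fact-cqr}
succeeds, and $\norm{Q\trans Q-I_n}_2$ and $\norm{X-QR}_F/\norm{X}_F$ are both
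$O(n\Lambda\eps)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{remark}
The experiments in~\cite{lifa26} include $m=10^6$, $n=100$, $\ul=2^{-24}$, and
$u=2^{-53}$. For these values the range~\eqref{eq:lf-shift} is empty. In
contrast, \eqref{eq:b-shift} implies $\Lambda\le63$, and~\eqref{eq:b-dim} holds,
although the worst-case count of further flops is not yet negligible at this
size. The mild dependence on $m$ comes from pairwise summation. That device
would also help mpSCQR, but would leave its shift proportional to $\ul$.
Hypothesis~\eqref{eq:b-rank} can be stronger than $6n^2u\kappa_2(X)<1$, by a
factor of $\sqrt n$ up to constants and logarithms.
\end{remark}

\subsection{Mixed-precision pivoted Householder QR (mpPHQR)}

The next algorithm returns $\Qp$ explicitly and makes no assumption on
$\kappa_2(X)$. A low-precision factorization resolves the directions in which
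$X$ is well above $\ul\norm{X}_F$, and one solve makes these nearly orthonormal.
The remaining directions carry a weight of order $\ul$. If they are
orthogonalized in low precision, the resulting backward error is of order
$\ul^2$. The principle that small components need less precision is used for
low-rank approximation in~\cite{abbg23,bmp25}.

To separate the two groups, let $R_\ell$ be the low-precision triangular factor
of $X$, and put
\[
B=\begin{bmatrix}R_\ell\\\delta I_n\end{bmatrix}.
\]
Write $d(i,J)$ for the distance from column $i$ of $B$ to the span of the
columns indexed by $J\setminus\{i\}$. Starting from $J=\emptyset$, we apply the
following rule to one index at a time, until no index qualifies:
\begin{equation}\label{eq:rule}
\text{add $i\notin J$ if }d(i,J)>8.9\sqrt n\,\delta;\qquad
\text{remove $i\in J$ if }d(i,J)<8.1\sqrt n\,\delta.
\end{equation}
The distances are computed in working precision, as described in the proof of
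Lemma~\ref{lem:select}. This is a local maximum-volume search in the spirit
of~\cite{guei96,scgo20}. The whole method is Algorithm~\ref{alg:piv}, in which
matrices are partitioned after index $r=|J|$.

\begin{algorithm}[t]
\caption{Mixed-precision pivoted Householder QR (mpPHQR)}\label{alg:piv}
\KwIn{$X\in\R^{m\times n}$; $\delta>0$.}
\KwOut{Explicit $\Qp$ and $\Rp$.}
Compute the Householder factor $R_\ell$ of $X$ in precision $\ul$.\;
Find $J$ by~\eqref{eq:rule}, and let the permutation $\Pi$ list $J$ first.\;
Compute the Householder factor $R$ of $B\Pi$ in precision $u$.\;
Solve $YR=X\Pi$ for $Y=[Y_1,Y_2]$ in precision $u$.\label{ln:solve}\;
Factor $Y=[Z_1,Z_2]S$ by Householder QR in precision $\ul$, and form the last
$n-r$ columns $\widehat Z_2$ of the orthogonal factor in that precision.\;
Solve $S_{11}C=S_{12}$ in precision $u$, and set
$T\gets\left[\begin{smallmatrix}I_r&C\\0&S_{22}\end{smallmatrix}\right]$.\;
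Set $\Qp\gets[Y_1,\widehat Z_2]$, and compute $\Rp\gets(TR)\Pi\trans$ in precision $u$.\;
\end{algorithm}

\begin{theorem}[Condition number after mpPHQR]\label{thm:piv}
Let $X\ne0$ have any rank, and suppose that
\begin{equation}\label{eq:p-hyp}
\sqrt n\,\el\le10^{-3},\qquad3\el\norm{X}_F\le\delta\le3.1\el\norm{X}_F.
\end{equation}
Then mpPHQR runs to completion, and
\begin{equation}\label{eq:p-main}
\kappa_2(\Qp)\le1.12,\qquad
\norm{X-\Qp\Rp}_F\le\bigl(4\eps+75n^{3/2}\el^2\bigr)\norm{X}_F.
\end{equation}
It needs $mn^2$ flops in precision $u$ and at most $6mn^2$ in precision $\ul$,
plus $O(mn+n^4\log(1/\el))$ further flops. If also
$20\eps\norm{X}_F\le\smin(X)$, then the matrix on line~\ref{ln:solve} already
satisfies
\begin{equation}\label{eq:p-early}
\kappa_2(Y)\le1.12\bigl(1+4.2\sqrt n\,\el\kappa_2(X)\bigr),\qquad
\norm{X\Pi-YR}_F\le1.06\eps\norm{X}_F.
\end{equation}
\end{theorem}

\begin{proof}
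See Appendix~\ref{app:piv}.
\end{proof}

The matrix $\Rp$ is nonsingular whenever the residual in~\eqref{eq:p-main} is
smaller than $\smin(X)$.

\begin{remark}
Stopping at line~\ref{ln:solve} amounts to shifting the preconditioner
of~\cite{kms23}. This has the leading cost of mpLUCQR, and~\eqref{eq:p-early}
gives the order of~\eqref{eq:lf-lu} without any assumption on computed factors.
By Proposition~\ref{prop:limit}, the later lines are needed to go beyond that
order.
\end{remark}

\subsection{CholeskyQR2 with low-precision corrections (mpCQR2)}

A CholeskyQR pass can be written as $Q\gets Q+Q(C^{-1}-I_n)$. As in iterative
refinement~\cite{cahi18}, a small correction can be computed in low precision.
The correction to the output of mpPHQR need not be small. For a suitable column
order, however, its large columns multiply small rows of the triangular factor.

For an upper triangular $M$, let $M_{(j)}$ be its leading block of order $j$,
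and let $M^{[j]}$ be its trailing block starting at entry $(j,j)$. We measure
the quality of an order by
\[
g(M)=\max_j\,\norm{M_{(j)}^{-1}}_2\norm{M^{[j]}}_2\ge1,
\]
with $g=1$ for an empty matrix. Lemma~\ref{lem:order} orders the selected
columns so that $g(R_{11})$ is bounded in terms of $n$ alone.

\begin{algorithm}[t]
\caption{CholeskyQR2 with low-precision corrections (mpCQR2)}\label{alg:qr}
\KwIn{$X\in\R^{m\times n}$; $\delta>0$.}
\KwOut{$Q$, upper triangular $U$, and a permutation $\Pi$ with $X\Pi\approx QU$.}
Run mpPHQR with $J$ ordered by Lemma~\ref{lem:order}, and set $Q\gets\Qp$, $U\gets\Rp\Pi$.\;
\For{$v=\ul,\,u$}{
  Form $G\gets Q\trans Q$ in precision $v$.\;
  Factor $C\trans C=G$ by Cholesky in precision $u$.\;
  Compute $F\gets C^{-1}-I_n$, column by column, and $U\gets CU$ in precision $u$.\;
  Form $QF$ in precision $\ul$, and add it to $Q$ in precision $u$.\;
}
\end{algorithm}

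\begin{theorem}[Stability of mpCQR2]\label{thm:qr}
Let $X\ne0$, and suppose that~\eqref{eq:p-hyp} holds and $n\el\le c_1$. Then
Algorithm~\ref{alg:qr} runs to completion. The loss of orthogonality
$\norm{Q\trans Q-I_n}_2$ is $O(n\el)$ after the first pass and
$O(n\eps+n^2\el^2)$ after the second. After either pass,
\[
\norm{X\Pi-QU}_F=O\bigl(n^{3/2}\eps+n^{5/2}g\,\el^2\bigr)\norm{X}_F,\qquad
g=g(R_{11})\le1.001\,n^{\lceil\log_2n\rceil}.
\]
The algorithm needs $2mn^2$ flops in precision $u$ and at most $9mn^2$ in
precision $\ul$, plus $O(mn+n^5\log(1/\el))$ further flops.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:qr}.
\end{proof}

\section{Comparison of costs}
\label{sec:cost}

Table~\ref{tab:cost} lists the cost and the guarantee of one preconditioning
step. We count the two precisions separately because their speeds can differ
widely: the peak ratio is about $64$ on the GPU used in~\cite{lifa26}. The
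counts refer to conventional matrix arithmetic. Splitting schemes~\cite{ooor12}
can trade any working-precision product for several low-precision ones, and we
do not use them.

\begin{table}[ht]
\centering
\caption{One preconditioning step, with leading flop counts in units of $mn^2$.}
\label{tab:cost}
\small
\begin{tabular}{lccll}
\toprule
Method&Working&Low&Guarantee&Main qualification\\
\midrule
Shifted CholeskyQR~\cite{fkny20}&2&0&factor $\sqrt u$&\\
MGS~\cite{bjor67}&2&0&factor $u$&\\
RCQR, sparse sketch~\cite{bala22,hsby25}&1&0&factor $u$&randomized\\
mpSCQR~\cite{lifa26}&1&1&factor $\sqrt{\ul}$&\\
mpLUCQR~\cite{lifa26}&1&2&factor $\ul$&assumptions on $L$, $U$\\
\midrule
mpBCQR&1&1&factor $u$&factored $\Qp$; tall $X$\\
mpPHQR&1&6&$\kappa_2\le1.12$&error $u+\ul^2$\\
mpCQR2, first pass&1&8&$\kappa_2-1$ of order $\ul$&error $u+g\ul^2$\\
\bottomrule
\end{tabular}
\end{table}

Once the preconditioned matrix is well conditioned, CholeskyQR adds $2mn^2$
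working-precision flops. Thus $j$ steps of mpSCQR or mpLUCQR lead to a total of
$(j+2)mn^2$. For $\kappa_2(X)=10^{15}$, the experiments in~\cite{lifa26} take
$j=5$ and $j=2$, respectively. The recent block algorithms of~\cite{wgx26} take
at least $4mn^2$. Under the respective hypotheses, the total is $3mn^2$ for
RCQR, mpBCQR, and mpPHQR. For mpCQR2 it is $2mn^2$, the working-precision count
of a single unpreconditioned CholeskyQR.

\section{Conclusions and future work}

The reduction achieved by a mixed-precision step is limited by $\ul$ if the
preconditioner sees only the rounded input. Feeding back the working-precision
solve removes this limit. For tall matrices of numerically full rank, a
low-precision Gram matrix then gives a factor of order $u$, with $\Qp$ in
factored form. At a backward error of order $u+\ul^2$, every nonzero matrix can
be brought to an explicit $\Qp$ with condition number at most $1.12$. Both
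statements are subject to the dimension restrictions in
Section~\ref{sec:alg}.

We have not run numerical experiments, and our constants are worst-case ones. In
binary32, the bounds containing $\el^2$ are numerically informative only for
small $n$, so practical shifts and thresholds remain to be determined. Two
theoretical questions also remain. The first is whether the $N$ sequential steps
of mpBCQR can be replaced by a single global reduction, as in mpSCQR, with the
same guarantee. The second is whether a column order with $g$ polynomial in $n$
can be found in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:block}}
\label{app:block}

Write $\nu=\norm{X}_F$ and $\xi=\eps\nu/\delta$. By~\eqref{eq:b-shift},
$\sqrt n\,\eps\le\xi\le10^{-3}/N$. Define
\[
A_k=\delta^2I_n+\sum_{i\le k}X_i\trans X_i,\qquad
d_k=\log_2\frac{\det A_k}{\det A_{k-1}}.
\]
Then $\tr A_k\le2\nu^2$, and the $d_k$ telescope to give
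\begin{equation}\label{eq:potential}
\sum_kd_k=\log_2\det(I_n+X\trans X/s)\le n\Lambda.
\end{equation}
If the $x_i\ge0$ are the eigenvalues of $X_kA_{k-1}^{-1}X_k\trans$, then
$d_k=\sum_i\log_2(1+x_i)\ge\log_2(1+\sum_ix_i)$, and the eigenvalues of
$X_kA_k^{-1}X_k\trans$ are $x_i/(1+x_i)$. Since $\log_2(1+x)\ge\min\{1,x\}$, we
obtain
\begin{equation}\label{eq:trace}
\min\{1,\tr(X_kA_{k-1}^{-1}X_k\trans)\}\le d_k,\qquad
\tr(X_kA_k^{-1}X_k\trans)\le d_k.
\end{equation}

\begin{lemma}[The running triangular factor]\label{lem:running}
Under~\eqref{eq:b-shift} and~\eqref{eq:b-dim}, the loop in mpBCQR does not break
down, and
\begin{equation}\label{eq:inv}
0.977A_k\preceq R_k\trans R_k\preceq1.024A_k,\qquad0\le k\le N.
\end{equation}
The final $Y_k$ satisfies $\norm{Y_k}_F^2\le1.03d_k$, and $d_k\ge0.96$ for every
rejected block.
\end{lemma}

\begin{proof}
Let $a_k=1.06\lambda\ul d_k+12\xi$ and
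$H_k=R_{k-1}\trans R_{k-1}+X_k\trans X_k$. We prove by induction that
\begin{equation}\label{eq:step}
(1-a_k)H_k\preceq R_k\trans R_k\preceq(1+a_k)H_k.
\end{equation}
We have $R_0\trans R_0=A_0$. If~\eqref{eq:step} holds up to index $k$, then
$R_k\trans R_k$ lies between $\prod_{i\le k}(1-a_i)A_k$ and
$\prod_{i\le k}(1+a_i)A_k$. By~\eqref{eq:b-dim} and~\eqref{eq:potential},
$\sum_ia_i\le0.023$, so~\eqref{eq:inv} holds up to index $k$ as well.

Whenever~\eqref{eq:inv} holds at index $i$,
\begin{equation}\label{eq:Rcond}
\norm{R_i}_F\le1.44\nu,\qquad\eps\norm{R_i}_F\norm{R_i^{-1}}_2\le1.5\xi.
\end{equation}
By (F2), the computed solution of $YR_i=X_k$ then satisfies
\begin{equation}\label{eq:solve}
\norm{Y-X_kR_i^{-1}}_F\le1.5\xi\norm{Y}_2,\qquad
\norm{Y}_F^2\le\frac{\norm{X_kR_i^{-1}}_F^2}{0.9985^2}\le1.03\tr(X_kA_i^{-1}X_k\trans).
\end{equation}
Assume~\eqref{eq:step} for all indices below $k$. The sum of squares in the test
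has relative error at most $\eps\le10^{-3}$.

\emph{Accepted block.} Here $\norm{Y_k}_F^2\le1.002$, so~\eqref{eq:trace}
and~\eqref{eq:solve} give $\norm{Y_k}_F^2\le1.03d_k$. By (F4), the error in $G$
is at most $\min\{0.011,1.06\lambda\ul d_k\}$. Adding $I_n$ causes an error of
at most $3u\le\xi$. Hence (F5) applies, and
\[
\norm{S\trans S-I_n-Y_k\trans Y_k}_2\le1.06\lambda\ul d_k+2\xi,\qquad
\norm{S}_2^2\le2.02.
\]
Put $M=R_kR_{k-1}^{-1}$ and $V=X_kR_{k-1}^{-1}$. By (F3) and~\eqref{eq:Rcond},
$\norm{M-S}_2\le1.5\xi\norm{S}_2$, and so
$\norm{M\trans M-S\trans S}_2\le6.1\xi$. In the same way, \eqref{eq:solve} gives
$\norm{V\trans V-Y_k\trans Y_k}_2\le3.1\xi$. Therefore
$\norm{M\trans M-(I_n+V\trans V)}_2\le a_k$. Since $I_n\preceq I_n+V\trans V$,
congruence with $R_{k-1}$ proves~\eqref{eq:step}.

\emph{Rejected block.} The first solve gave $\norm{Y_k}_F^2\ge0.999$, so
$d_k\ge0.999/1.03>0.96$ by~\eqref{eq:trace} and~\eqref{eq:solve}. The matrix
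$K=\left[\begin{smallmatrix}R_{k-1}\\X_k\end{smallmatrix}\right]$ satisfies
$K\trans K=H_k$ and $0.977A_k\preceq H_k\preceq1.024A_k$. Thus
$\eps\norm{K}_F\le1.5\xi\smin(K)$, and (F1) gives
$\bigl|\norm{R_kz}_2-\norm{Kz}_2\bigr|\le1.5\xi\norm{Kz}_2$ for all $z$. This
proves~\eqref{eq:step}. We can now apply~\eqref{eq:solve} with $i=k$ to the
second solve, and~\eqref{eq:trace} gives $\norm{Y_k}_F^2\le1.03d_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Since $A_k\preceq A_N$, \eqref{eq:inv} gives
$\norm{U_k\Rp^{-1}}_2\le\sqrt{1.024/0.977}<1.024$. By (F2) and~\eqref{eq:Rcond},
$\norm{T_k}_2\le1.024+1.5\xi\norm{T_k}_2$. Together with
Lemma~\ref{lem:running} and~\eqref{eq:potential}, this yields
\begin{equation}\label{eq:factors}
\norm{T_k}_2\le1.03,\qquad\sum_k\norm{Y_k}_F^2\le1.03n\Lambda.
\end{equation}
Block $k$ of $\Qp\Rp-X$ is $Y_k(T_k\Rp-U_k)+(Y_kU_k-X_k)$. By (F2), its
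Frobenius norm is at most $2.03\cdot1.44\,\eps\nu\norm{Y_k}_2$. Summing the
squares proves~\eqref{eq:b-res}.

By~\eqref{eq:b-rank}, the residual is at most $0.031\smin(X)$. Hence
$\norm{\Qp\Rp z}_2$ lies between $0.969\norm{Xz}_2$ and $1.031\norm{Xz}_2$ for
every $z$. Moreover, \eqref{eq:inv} gives
\[
0.977\norm{Xz}_2^2\le\norm{\Rp z}_2^2\le1.024\bigl(1+s/\smin(X)^2\bigr)\norm{Xz}_2^2.
\]
Consequently
\begin{equation}\label{eq:Qp-sv}
\norm{\Qp}_2\le1.044,\qquad
\smin(\Qp)\ge0.957\bigl(1+s/\smin(X)^2\bigr)^{-1/2},
\end{equation}
which proves~\eqref{eq:b-cond}. The bound for the smallest shift follows from
$\nu\le\sqrt n\norm{X}_2$.

The first solves cost $mn^2$ flops in total, and the Gram matrices at most
$mn^2+O(mn)$. The operations on $n\times n$ matrices cost $O(Nn^3)$. By
Lemma~\ref{lem:running} and~\eqref{eq:potential}, at most
$\min\{N,1.05n\Lambda\}$ blocks are rejected, and each costs $O((m/N+n)n^2)$.
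\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
By~\eqref{eq:Qp-sv}, the singular values of $\Qp$ lie in $[0.85,1.05]$. By (F3),
(F4), and~\eqref{eq:factors}, term $k$ of $G$ has Frobenius norm
$O(\norm{Y_k}_F^2)$ and error $O(\eps\norm{Y_k}_F^2)$. Pairwise summation adds
an error of $O(\lambda u)\sum_k\norm{Y_k}_F^2$. The symmetric matrix $G$ defined
by the computed upper triangle is therefore within $O(n\Lambda\eps)$ of
$\Qp\trans\Qp$. For small $c_1$, (F5) applies, $\norm{C}_2$ and
$\norm{C^{-1}}_2$ are $O(1)$, and $\Qp C^{-1}$ has loss of orthogonality
$O(n\Lambda\eps)$.

By (F2), the computed $T_kC^{-1}$ has error $O(\sqrt n\,\eps)$. By (F3), $Q_k$
then differs from $Y_kT_kC^{-1}$ by $O(\sqrt n\,\eps\norm{Y_k}_F)$. Thus
$\norm{Q-\Qp C^{-1}}_F=O(n\sqrt\Lambda\,\eps)$, which gives the orthogonality
bound. The residual bound follows from this estimate, \eqref{eq:b-res}, and
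$\norm{R-C\Rp}_F=O(\eps\nu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:piv}}
\label{app:piv}

Throughout this appendix we assume~\eqref{eq:p-hyp}, and we write
$\nu=\norm{X}_F$ and $\zeta=\sqrt n\,\el\le10^{-3}$. Then
$\eps\nu\le\delta/3000$ and $\sqrt n\,\delta\le0.0031\nu$. If $r=0$ or $r=n$,
statements about empty blocks are to be omitted. Applying (F1) to $X$ gives
\begin{equation}\label{eq:Rl}
\bigl|\norm{R_\ell z}_2-\norm{Xz}_2\bigr|\le\tfrac13\delta\norm{z}_2,\qquad
\norm{B}_F\le1.0011\nu.
\end{equation}
We also have $\smin(B)\ge\delta$. For any permutation $\Pi$, (F1) therefore
shows that the computed factor $R$ of $B\Pi$ satisfies
\begin{gather}
\bigl|\norm{Rz}_2-\norm{B\Pi z}_2\bigr|\le0.0004\,\delta\norm{z}_2\le0.0004\norm{B\Pi z}_2,\label{eq:RB}\\
\norm{R}_F\le1.002\nu,\qquad\smin(R)\ge0.9996\delta,\qquad
\eps\norm{R}_F\norm{R^{-1}}_2\le0.00034.\label{eq:Rsize}
\end{gather}

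\begin{lemma}[The column selection]\label{lem:select}
For any $J$, all the distances $d(i,J)$ can be computed with relative error
below $0.001$ in $O(n^3)$ working-precision flops. With these values, the
search~\eqref{eq:rule} stops after at most $26n\ln(1/\el)$ changes. For every
$\Pi$ that lists the final $J$ first,
\begin{equation}\label{eq:split}
\norm{R_{11}^{-1}}_F\le\frac1{8\delta},\qquad\norm{R_{22}}_F\le9n\delta.
\end{equation}
\end{lemma}

\begin{proof}
The distance $d(i,J)$ is the minimum of $\norm{Bz}_2$ over vectors supported on
$J\cup\{i\}$ with $z_i=1$. Factor $B$ with $J$ listed first. By~\eqref{eq:RB},
the corresponding distances for $R$ agree with those for $B$ to a relative error
of $0.0004$. They are the column norms of $R_{22}$ for $i\notin J$, and the
reciprocal row norms of $R_{11}^{-1}$ for $i\in J$. By (F2)
and~\eqref{eq:Rsize}, substitution gives each row of $R_{11}^{-1}$ with relative
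error below $0.00035$. Evaluating the norms and thresholds contributes less than
$10^{-4}$. This proves the first claim.

Let $B_J$ consist of the columns indexed by $J$, and put
\[
\phi(J)=\det(B_J\trans B_J)^{1/2}\,(8.5\sqrt n\,\delta)^{-|J|}.
\]
Adding $i$ multiplies $\phi$ by $d(i,J)/(8.5\sqrt n\,\delta)$, and removing $i$
divides it by the same expression. Each change thus multiplies $\phi$ by more
than $1.04$. We have $\phi(\emptyset)=1$, and Hadamard's inequality gives
$\phi(J)\le\el^{-n}$. The bound on the number of changes follows.

At termination, the distances for $R$ are at least $8\sqrt n\,\delta$ inside $J$
and at most $9\sqrt n\,\delta$ outside it. Summing the squared row norms of
$R_{11}^{-1}$ and the squared column norms of $R_{22}$ gives~\eqref{eq:split}.
\end{proof}

\begin{lemma}[The matrix after the solve]\label{lem:Y}
We have $\norm{Y}_2\le1.055$ and $YR=X\Pi+E_1$ with
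$\norm{E_1}_F\le1.06\eps\nu$. For $j\le r$, let
$\mu_j=\delta\norm{R_{(j)}^{-1}}_2\le1/8$. The singular values of the first $j$
columns of $Y$ lie in $[1-0.41\mu_j,\,1+0.34\mu_j]$.
\end{lemma}

\begin{proof}
By~\eqref{eq:Rl}, the Cauchy--Schwarz inequality, and~\eqref{eq:RB},
\[
\norm{X\Pi z}_2\le\norm{R_\ell\Pi z}_2+\tfrac13\delta\norm{z}_2
\le\sqrt{10/9}\,\norm{B\Pi z}_2\le1.0546\norm{Rz}_2.
\]
Hence (F2) and~\eqref{eq:Rsize} give $\norm{Y}_2\le1.0546+0.00034\norm{Y}_2$.
The bounds on $Y$ and $E_1$ follow.

Let $y$ be a unit vector supported on the first $j$ coordinates. Put $z=R^{-1}y$
and $t=\delta\norm{z}_2$, so that $t\le\mu_j\le1/8$ by~\eqref{eq:split}.
By~\eqref{eq:RB}, $\norm{B\Pi z}_2$ is within $0.0004t$ of $1$. Since
$\norm{R_\ell\Pi z}_2^2=\norm{B\Pi z}_2^2-t^2$ and $t^2\le t/8$, we get
\[
1-0.07t\le\norm{R_\ell\Pi z}_2\le1+0.0004t.
\]
By~\eqref{eq:Rl} and the bound on $E_1$, the norm of $Yy=(X\Pi+E_1)z$ differs
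from $\norm{R_\ell\Pi z}_2$ by at most $0.334t$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piv}]
By (F1), there is a matrix $Z=[Z_1,Z_2]$ with orthonormal columns such that
\[
Y+E_2=ZS,\quad\norm{E_2}_F\le1.055\zeta,\qquad
\widehat Z_2=Z_2+E_3,\quad\norm{E_3}_F\le\zeta.
\]
Let $E_{21}$ be the first $r$ columns of $E_2$, so that $Y_1+E_{21}=Z_1S_{11}$.
By Lemma~\ref{lem:Y}, $\norm{S}_2\le1.057$, and the singular values of $S_{11}$
lie in $[0.947,1.044]$. Now
\[
\Qp=Z\diag(S_{11},I_{n-r})+[-E_{21},E_3],
\]
and the last term has norm at most $1.5\zeta$. The singular values of $\Qp$
therefore lie in $[0.945,1.046]$, and $\kappa_2(\Qp)\le1.12$.

We turn to the residual. By (F2), $S_{11}C=S_{12}+E_4$ with
$\norm{E_4}_F\le1.044\sqrt n\,\eps\norm{C}_2$. Since
$\sqrt n\,\eps\le\zeta/1000$, this gives $\norm{C}_2\le1.12$,
$\norm{E_4}_F\le0.002\zeta$, and $\norm{T}_2\le2.18$. Substituting the relations
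above into $\Qp T=[Y_1,\,Y_1C+\widehat Z_2S_{22}]$ yields
\[
\Qp T=Y+[0,H],\qquad
H=E_2\begin{bmatrix}-C\\I_{n-r}\end{bmatrix}+Z_1E_4+E_3S_{22}.
\]
Here $\norm{H}_2\le\bigl(1.055\sqrt{1+1.12^2}+0.002+1.057\bigr)\zeta\le2.65\zeta$.
By (F3), $\Rp\Pi=TR+E_5$ with $\norm{E_5}_F\le2.19\eps\nu$. Since $R$ is upper
triangular, the low-precision error $H$ multiplies only the small block
$R_{22}$:
\[
(\Qp\Rp-X)\Pi=E_1+\Qp E_5+[0,HR_{22}].
\]
The first two terms have total Frobenius norm below $4\eps\nu$.
By~\eqref{eq:split}, the third has Frobenius norm at most
$2.65\zeta\cdot9n\delta\le75n^{3/2}\el^2\nu$. This proves~\eqref{eq:p-main}.

Suppose next that $20\eps\nu\le\smin(X)$. Then Lemma~\ref{lem:Y}, \eqref{eq:Rl},
and~\eqref{eq:RB} give
\[
\norm{YRz}_2\ge0.947\norm{X\Pi z}_2,\qquad
\norm{Rz}_2\le1.0004\bigl(\norm{X\Pi z}_2+\tfrac43\delta\norm{z}_2\bigr).
\]
With $\norm{Y}_2\le1.055$, we obtain
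$\kappa_2(Y)\le1.12\bigl(1+\tfrac43\delta/\smin(X)\bigr)$, which
implies~\eqref{eq:p-early}.

The solve on line~\ref{ln:solve} costs $mn^2$ flops, and the two low-precision
factorizations cost at most $2mn^2$ each to leading order. Column $j$ of the
orthogonal factor needs $j$ reflectors, so forming $\widehat Z_2$ costs at most
another $2mn^2$. The remaining work is bounded by Lemma~\ref{lem:select}.
\end{proof}

\section{Proof of Theorem~\ref{thm:qr}}
\label{app:qr}

We keep the notation of Appendix~\ref{app:piv} and also assume $n\el\le c_1$.
The column order comes from applying the exchange procedure of Gu and
Eisenstat~\cite{guei96} recursively.

\begin{lemma}[Ordering the selected columns]\label{lem:order}
An order of $J$ with $g(R_{11})\le1.001\,n^{\lceil\log_2n\rceil}$ can be found
in $O(n^5\log(1/\el))$ working-precision flops.
\end{lemma}

\begin{proof}
Consider $q\ge2$ consecutive positions, initially all $r$ of them. Let $M$ be
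the corresponding diagonal block of the exact triangular QR factor of $B_J$.
Partition it after index $k=\lceil q/2\rceil$, and put $W=M_{11}^{-1}M_{12}$.
By~\cite[Lem.~3.1]{guei96}, exchanging column $i$ of the first part with column
$j$ of the second multiplies $|\det M_{11}|$ by
\[
\rho_{ij}=\bigl(w_{ij}^2+\norm{e_i\trans M_{11}^{-1}}_2^2\norm{M_{22}e_j}_2^2\bigr)^{1/2}.
\]
This is also the ratio of the distances of the two columns from the span of all
other columns of $B_J$ before the split. By Lemma~\ref{lem:select}, all the
$\rho_{ij}$ can thus be computed with relative error below $0.003$ in $O(qn^3)$
flops.

We make exchanges while some computed ratio exceeds $1.2$. Since
$\delta^k\le|\det M_{11}|\le\norm{B}_F^k$, there are $O(q\log(1/\el))$ of them.
At the end all $\rho_{ij}^2\le2$, and summing over $i$ and $j$ gives
\begin{equation}\label{eq:ge}
1+\norm{W}_2^2+\norm{M_{11}^{-1}}_2^2\norm{M_{22}}_2^2\le1+2k(q-k)\le q^2.
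\end{equation}
We then recurse on both parts, which leaves the norms in~\eqref{eq:ge}
unchanged. The values of $q^2$ sum to $O(n^2)$, so the cost is as stated.

For $j\le k$ we have $\norm{M_{11}^{-1}}_2\norm{M_{11}^{[j]}}_2\ge1$. Writing
$M_{12}=M_{11}W$ and using~\eqref{eq:ge}, we get
\[
\norm{M^{[j]}}_2^2\le\norm{M_{11}^{[j]}}_2^2\bigl(1+\norm{W}_2^2\bigr)+\norm{M_{22}}_2^2
\le q^2\norm{M_{11}^{[j]}}_2^2.
\]
For $j>k$, let $P$ be the inverse of the leading block of $M_{22}$ of order
$j-k$. Then $\norm{P}_2\norm{M_{22}}_2\ge1$, and block inversion gives
\[
\norm{M_{(j)}^{-1}}_2^2\le\norm{M_{11}^{-1}}_2^2+\bigl(1+\norm{W}_2^2\bigr)\norm{P}_2^2
\le q^2\norm{P}_2^2.
\]
Hence $g(M)\le q\max\{g(M_{11}),g(M_{22})\}$. As $g=1$ for a scalar, the exact
factor has $g\le n^{\lceil\log_2n\rceil}$.

Finally, $\smin(M_{(j)})$ is the minimum of $\norm{Mz}_2$ over unit vectors
supported on the first $j$ coordinates, and
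$\norm{M^{[j]}}_2=\max_{\norm{w}_2=1}\min_x\norm{M\left[\begin{smallmatrix}x\\w\end{smallmatrix}\right]}_2$.
By~\eqref{eq:RB}, passing to the computed factor multiplies $g$ by at most
$1.0004/0.9996<1.001$.
\end{proof}

\begin{lemma}[One corrected pass]\label{lem:pass}
Let the singular values of $Q$ lie in $[0.9,1.1]$, and let $\beta_j$ be the
$2$-norm of the leading block of order $j$ of $Q\trans Q-I_n$. A pass with Gram
precision $v$ and associated error level $\eta$ succeeds and returns
$Q'=QC^{-1}+D$. The matrix $QC^{-1}$ has loss of orthogonality
$O(\sqrt n\,\eta)$, and
\[
\norm{De_j}_2=O\bigl(\sqrt n\,\eps+\zeta(\beta_j+\sqrt n\,\eta)\bigr).
\]
\end{lemma}

\begin{proof}
By (F4) and (F5), the factorization succeeds, and $C\trans C=Q\trans Q+\Delta$
with $\norm{\Delta}_2=O(\sqrt n\,\eta)$. This proves the claim on $QC^{-1}$. It
also shows that each singular value $\sigma$ of $C_{(j)}$ lies in $[1/2,2]$ and
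satisfies $|\sigma^2-1|\le\beta_j+\norm{\Delta}_2$. Now
$\norm{C_{(j)}^{-1}-C_{(j)}\trans}_2=\max|\sigma^{-1}-\sigma|$ and
$C_{(j)}\trans e_j=c_{jj}e_j$, where $c_{jj}>0$ lies between the extreme
singular values of $C_{(j)}$. Therefore
\[
\norm{(C^{-1}-I_n)e_j}_2=O(\beta_j+\sqrt n\,\eta).
\]
By (F2), $Fe_j$ differs from this vector by $O(\sqrt n\,\eps)$. By (F3), the
low-precision product $QFe_j$ has error at most $1.1\zeta\norm{Fe_j}_2$. The
final addition contributes $O(u)$ to each column.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
The singular values of $\Qp$ lie in $[0.945,1.046]$, so Lemma~\ref{lem:pass}
applies to the first pass. It gives $\norm{D}_F=O(n\el)$, and hence a loss of
orthogonality $O(n\el)$. For small $c_1$, the lemma applies to the second pass
with $\beta_j=O(n\el)$ and $\eta=\eps$. There
$\norm{D}_F=O(n\eps+n^2\el^2)$, which proves the orthogonality bounds.

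By (F3), either pass changes the product $QU$ by $DCU$ plus a term of Frobenius
norm $O(\eps\nu)$. In the second pass, this change is $O(n\eps+n^2\el^2)\nu$. In
the first pass, $C$ and $U=TR+E_5$ are upper triangular, and $T$ and $C$ have
norms $O(1)$. Thus $\norm{e_j\trans CU}_2=O(\norm{R^{[j]}}_2+\eps\nu)$, and
Lemma~\ref{lem:pass} gives
\begin{equation}\label{eq:DCU}
\norm{DCU}_F\le\sum_j\norm{De_j}_2\norm{e_j\trans CU}_2
=O(n^{3/2}\eps+n\zeta^2)\nu+O(\zeta)\sum_j\beta_j\norm{R^{[j]}}_2.
\end{equation}

We claim that each term of the last sum is $O(ng\delta)$. For $j>r$, this
follows from $\beta_j\le1$ and $\norm{R^{[j]}}_2\le\norm{R_{22}}_2\le9n\delta$.
For $j\le r$, let $W=R_{11}^{-1}R_{12}$. Since
$R\left[\begin{smallmatrix}-W\\I\end{smallmatrix}\right]=\left[\begin{smallmatrix}0\\R_{22}\end{smallmatrix}\right]$,
\eqref{eq:Rsize} and~\eqref{eq:split} give $(1+\norm{W}_2^2)^{1/2}\le10n$. Hence
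\[
\norm{R^{[j]}}_2\le10n\norm{R_{11}^{[j]}}_2+9n\delta.
\]
Lemma~\ref{lem:Y} gives $\beta_j\le\mu_j\le1/8$, and
$\mu_j\norm{R_{11}^{[j]}}_2\le g\delta$ by the definition of $g$. This proves
the claim.

The right-hand side of~\eqref{eq:DCU} is therefore
$O(n^{3/2}\eps+n^{5/2}g\el^2)\nu$. Adding the initial residual
from~\eqref{eq:p-main} proves the backward error bound. Beyond mpPHQR and the
ordering, the algorithm forms one Gram matrix in precision $u$. In precision
$\ul$ it forms one Gram matrix and two products with a triangular matrix. Each
of these costs $mn^2$ flops to leading order.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abbg23} P.~Amestoy, O.~Boiteau, A.~Buttari, M.~Gerest, F.~J\'ez\'equel,
J.-Y.~L'Excellent, and T.~Mary. Mixed precision low-rank approximations and
their application to block low-rank LU factorization.
\emph{IMA J. Numer. Anal.}, 43, 2023.
\bibitem{bala22} O.~Balabanov. Randomized Cholesky QR factorizations.
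arXiv:2210.09953, 2022.
\bibitem{bjor67} \AA.~Bj\"orck. Solving linear least squares problems by
Gram--Schmidt orthogonalization. \emph{BIT}, 7:1--21, 1967.
\bibitem{bmp25} A.~Buttari, T.~Mary, and A.~Pacteau. Truncated QR factorization
with pivoting in mixed precision. \emph{SIAM J. Sci. Comput.}, 47, 2025.
\bibitem{cahi18} E.~Carson and N.~J.~Higham. Accelerating the solution of linear
systems by iterative refinement in three precisions.
\emph{SIAM J. Sci. Comput.}, 40:A817--A847, 2018.
\bibitem{cmp20} M.~B.~Cohen, C.~Musco, and J.~Pachocki. Online row sampling.
\emph{Theory Comput.}, 16, 2020.
\bibitem{dghl12} J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou.
Communication-optimal parallel and sequential QR and LU factorizations.
\emph{SIAM J. Sci. Comput.}, 34:A206--A239, 2012.
\bibitem{fgq24} Y.~Fan, H.~Guan, and Z.~Qiao. An improved Shifted CholeskyQR
based on columns. arXiv:2408.06311, 2024.
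\bibitem{fkny20} T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and
Y.~Yanagisawa. Shifted Cholesky QR for computing the QR factorization of
ill-conditioned matrices. \emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.
\bibitem{gci26} J.~E.~Garrison, C.~Chen, and I.~C.~F.~Ipsen. Numerically stable
Cholesky-QR on GPU via mixed-precision randomized preconditioning.
arXiv:2606.18411, 2026.
\bibitem{guei96} M.~Gu and S.~C.~Eisenstat. Efficient algorithms for computing a
strong rank-revealing QR factorization.
\emph{SIAM J. Sci. Comput.}, 17:848--869, 1996.
\bibitem{gufa24} H.~Guan and Y.~Fan. An improved error analysis of CholeskyQR
with the randomized model. arXiv:2410.09389, 2024.
\bibitem{hsby25} A.~J.~Higgins, D.~B.~Szyld, E.~G.~Boman, and I.~Yamazaki.
Analysis of randomized Householder--Cholesky QR factorization with
multisketching. \emph{Numer. Math.}, 157:1695--1737, 2025.
\bibitem{high02} N.~J.~Higham. \emph{Accuracy and Stability of Numerical
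Algorithms}. SIAM, Philadelphia, 2nd edition, 2002.
\bibitem{kms23} D.~Kressner, Y.~Ma, and M.~Shao. A mixed precision LOBPCG
algorithm. \emph{Numer. Algorithms}, 94:1653--1671, 2023.
\bibitem{lifa26} Y.~Liu and M.~Fasi. Three mixed-precision preconditioners for
CholeskyQR. arXiv:2611.32915, 2026.
\bibitem{mhc26} J.~McLaughlin, W.~Holton, and J.~W.~Choi. Very low-precision
preconditioners for least squares on GPUs. arXiv:2612.12467, 2026.
\bibitem{cqrrpt} M.~Melnichenko, O.~Balabanov, R.~Murray, J.~Demmel,
M.~W.~Mahoney, and P.~Luszczek. CholeskyQR with randomization and pivoting for
tall matrices (CQRRPT). arXiv:2311.08316, 2023.
\bibitem{ooor12} K.~Ozaki, T.~Ogita, S.~Oishi, and S.~M.~Rump. Error-free
transformations of matrix multiplication by using fast routines of matrix
multiplication and its applications. \emph{Numer. Algorithms}, 59:95--118, 2012.
\bibitem{scgo20} L.~Schork and J.~Gondzio. Rank revealing Gaussian elimination
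by the maximum volume concept. \emph{Linear Algebra Appl.}, 592:1--19, 2020.
\bibitem{too20} T.~Terao, K.~Ozaki, and T.~Ogita. LU-Cholesky QR algorithms for
thin QR decomposition. \emph{Parallel Comput.}, 92:102571, 2020.
\bibitem{wgx26} Z.~Wang, Z.~Guo, and H.~Xie. Block SVQB--Cholesky QR algorithms
for tall-skinny orthogonalization. arXiv:2612.26289, 2026.
\bibitem{ynyf15} Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm.
\emph{Electron. Trans. Numer. Anal.}, 44:306--326, 2015.
\end{thebibliography}

\end{document}
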